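# Accelerating Splitting Methods without a Potential and without Extra Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated three-operator splitting methods assume that the forward operator is a gradient, and they store an additional vector. We show that polynomial acceleration needs neither. Consider plain forward–backward splitting for $0\in F(x)+\partial g(x)$ with stepsizes fixed in advance.

Suppose first that $F$ is the gradient of a smooth convex function plus a perturbation of relative size at most $1/4$, measured in a seminorm that the method does not know. Then the residual decays as $O(N^{-1.271})$, and strongly monotone problems take $O(\kappa^{0.787}\log(1/\varepsilon))$ steps. More generally, we obtain $O(N^{-1-c})$ and $O(\kappa^{1-c}\log(1/\varepsilon))$ for every cocoercive $F$ that is 3-cyclically monotone, is angle-bounded, or has uniformly sectorial Jacobians. The exponent $c>0$ depends only on the angle, and our value is very small.

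In contrast, take any linear method with constant coefficients, one forward evaluation per iteration and $m$ stored vectors. Once a fixed relative perturbation is allowed, however small, it gains at most a factor $e^{O(m)}$. We apply the new schedules to three-operator inclusions in the smooth strongly monotone regime, to the relaxed Condat–Vũ method, and to cyclic projections.

## 1 Introduction

For a smooth strongly convex function with condition number $\kappa$, gradient descent with a constant stepsize needs on the order of $\kappa\log(1/\varepsilon)$ iterations. Momentum lowers $\kappa$ to $\sqrt\kappa$ [18], at the price of one more stored vector.

Splitting methods address the problem

$$\min_x\ f(x)+g(x)+h(Kx)\tag{1}$$

by using each term separately. Sadiev, Condat and Richtárik [22] give a common recipe for accelerating several such methods. They dualize the smooth term $f$ and take a Bregman proximal step on $f^*$. This adds one averaged sequence to the iteration and gives the optimal rate when $g$ is strongly convex and $h$ is smooth.

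The unaccelerated methods solve more than (1). They apply to the inclusion

$$0\in F(x)+A(x)+K^*B(Kx),\tag{2}$$

where $F$ need not be a gradient. This is the usual situation for games and variational inequalities. There is then no function to dualize, and for general cocoercive $F$ the factor $\kappa$ cannot be improved. Two questions follow. Is a potential necessary for acceleration? If not, how much memory is necessary?

We show that the answers depend on whether the coefficients may change with time. With constant coefficients, an arbitrarily small relative curl defeats every linear method that has fixed memory and makes one forward evaluation per iteration. This includes the methods of [22]. With varying stepsizes, forward–backward splitting itself is accelerated at every angle below $\pi/2$, and it stores only its iterate.

## 2 Related Work

**Acceleration by Stepsizes.** For quadratics the idea goes back to Young [26]. For smooth convex minimization, polynomial gains were proved by Altschuler and Parrilo [1] and by Grimmer, Shu and Wang [13]. The silver schedule of [1] has exponent $\log_{1+\sqrt2}2\approx0.7864$. Bok and Altschuler [6] extended it to proximal gradient descent, which is the closest earlier result. Rules for joining schedules appear in [14, 27], and a version for the relaxed proximal point method in [25]. These analyses rely on function values. Theorem 1 adapts their joining argument, while Theorem 2 uses a different one.

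**Operators That Are Not Gradients.** For linear systems, the best rate for a given spectral region is classical [19]. Azizian et al. [3] apply this theory to games, with local guarantees in the nonlinear case. Lee, Ryu and Yun [17] obtain global acceleration when a gradient part and a monotone remainder have separate oracles. Their complexity is at least the Lipschitz constant of the remainder divided by $\mu$. We use a single oracle, and the non-gradient part may have Lipschitz constant comparable to $L$. For general cocoercive operators, the optimal residual rate is $1/N$ [20]. Angle-bounded and finitely cyclically monotone operators are studied in [5, 8].

**Splitting Methods and Memory.** The Condat–Vũ method is due to [9, 24], and accelerated primal–dual methods for (1) are given in [10, 22]. Ryu [21] began the study of how many vectors a splitting method needs in order to converge. Theorem 3 asks how many it needs in order to be fast. It uses the characteristic-polynomial approach of [2].

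**Nonlinear Semigroups.** Two lemmas behind Theorem 2 have classical models. Lemma 4 is a discrete, potential-free version of Brezis's smoothing estimate for subgradient flows [7]. Lemma 5 is a comparison estimate in the spirit of Crandall and Liggett [11] and Kobayashi [15].

### 2.1 Contributions

- **The Silver Rate without a Potential.** The full silver exponent survives non-gradient perturbations of relative size up to $1/4$ (Theorem 1).
- **Acceleration at Every Angle.** For cocoercive operators, one inequality on triples of points suffices for a polynomial gain by stepsizes alone (Theorem 2). No gain is possible at angle $\pi/2$ (Remark 1).
- **A Memory Lower Bound.** On the same classes, a stationary linear method with one forward evaluation per iteration needs $\Omega(\log\kappa)$ vectors for any polynomial gain (Theorem 3).
- **Three or More Operators.** Section 6 gives a bounded-memory accelerated method for (2) when $A$ and $B^{-1}$ are strongly monotone. It also accelerates Condat–Vũ (for smooth $h$, strongly convex $g$ and moderate coupling) and cyclic projections through their relaxation parameters.

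**Table 1.** The factor multiplying $\log(1/\varepsilon)$ for a strongly monotone problem $0\in F(x)+\partial g(x)$. The parameters $m$, $\delta>0$ and $\sigma$ are fixed as $\kappa\to\infty$.

| Method | Vectors | $F=\nabla f$ | Near-potential, $\delta\le\frac14$ | Circulation constant $\sigma$ |
|---|---|---|---|---|
| Constant stepsize | 1 | $\kappa$ | $\kappa$ | $\kappa$ |
| Stationary linear methods | $m$ | $\sqrt\kappa$ for $m\ge2$ [22] | $\Omega(\kappa)$ (Theorem 3) | $\Omega(\kappa)$ (Theorem 3) |
| Silver stepsizes [1, 6] | 1 | $\kappa^{0.787}$ | not covered | not covered |
| **Schedules 1 and 2** | 1 | $\kappa^{0.787}$ | $\kappa^{0.787}$ | $\kappa^{1-c(\sigma)}$ |

## 3 Problem Setup

We work in Euclidean spaces, and no constant depends on the dimension. An operator $F$ is $1/L$-cocoercive if $\|Fx-Fy\|^2\le L\langle Fx-Fy,x-y\rangle$. An operator is 3-cyclically monotone if $\sum_{i=0}^2\langle u_i,x_i-x_{i+1}\rangle\ge0$ for any three points $(x_i,u_i)$ of its graph, with indices modulo 3. Subdifferentials of convex functions have this property. The functions $g$ and $h$ are always proper, closed and convex.

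**Definition 1.** $F$ is *$(L,\delta)$-near-potential* if $F=\nabla f+H$, where $f$ is $L$-smooth and, for some matrix $Q\succeq0$, the function $f-\frac12\|\cdot\|_Q^2$ is convex and

$$|\langle Hx-Hy,z\rangle|\le\delta\,\|x-y\|_Q\,\|z\|_Q\qquad\text{for all }x,y,z.$$

Our methods have no access to $f$, $H$ or $Q$. An example is $F(x)=\nabla f_0(x)+\sum_iD_i^*(\nabla\varphi_i+H_i)(D_ix)$, where $f_0$ is smooth and convex, $\varphi_i$ is smooth and $m_i$-strongly convex, and $H_i$ is $\delta m_i$-Lipschitz. The matrices $D_i$ are arbitrary, and $Q=\sum_im_iD_i^*D_i$.

For triples $u=(u_0,u_1,u_2)$ and $x=(x_0,x_1,x_2)$, put

$$[u,x]=\sum_{i<j}\langle u_i-u_j,x_i-x_j\rangle,\qquad u\wedge x=\langle u_1-u_0,x_2-x_0\rangle-\langle u_2-u_0,x_1-x_0\rangle .$$

The first form is symmetric and the second is antisymmetric. The Cauchy–Schwarz inequality gives $|u\wedge x|^2\le[u,u]\,[x,x]$. Expanding gives

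$$\sum_i\tfrac12\langle u_i+u_{i+1},x_i-x_{i+1}\rangle=-\tfrac12\,u\wedge x,\qquad \sum_i\langle u_i,x_i-x_{i+1}\rangle=\tfrac12\big([u,x]-u\wedge x\big).\tag{3}$$

Thus $u\wedge x$ measures the circulation around a triangle, computed by the trapezoid rule.

**Definition 2.** An operator has *circulation constant* $\sigma\ge1$ if $|u\wedge x|\le\sigma[u,x]$ for any three points of its graph.

This property is preserved by sums, positive multiples, inverses and the substitution $F\mapsto D^*F(D\,\cdot)$.

**Proposition 1.**

1. An operator has circulation constant 1 if and only if it is 3-cyclically monotone.
2. A monotone operator that is angle-bounded with constant $a\ge1$, meaning $\langle u_0-u_1,x_1-x_2\rangle\le a\langle u_0-u_2,x_0-x_2\rangle$ on its graph, has circulation constant $2a-1$.
3. An $(L,\delta)$-near-potential operator with $\delta<1$ has circulation constant $\frac{1+\delta}{1-\delta}$ and is $\frac{1-\delta}{(1+\delta)^2L}$-cocoercive.
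4. Let $0<\theta<\pi/2$. If $F$ is Lipschitz and almost all its Jacobians have numerical range in $\{|\arg\lambda|\le\theta\}$, then $F$ has circulation constant $6/\cos\theta$.

The proof is in Appendix A.

### 3.1 Forward–backward steps

We first study

$$0\in T(x):=F(x)+A(x),\tag{4}$$

where $A$ is maximal monotone and a solution $x^\star$ exists. Write $J_A=(I+A)^{-1}$ and

$$\Phi_\gamma(x)=J_{\gamma A}(x-\gamma Fx),\qquad r(x)=\operatorname{dist}(0,Tx)\in[0,\infty].$$

A *schedule* is a finite list $S=(\gamma_0,\dots,\gamma_{N-1})$ of positive numbers. Its *length* is $N$ and its *duration* is $\sum_k\gamma_k$. We write $Sx$ for the last iterate of

$$x^0=x,\qquad x^{k+1}=\Phi_{\gamma_k}(x^k).\tag{5}$$

Both schedules below make $r(Sx)$ inversely proportional to the duration. Their duration grows faster than their length.

## 4 Two Accelerated Stepsize Schedules

### 4.1 Near-Potential Regime

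Let $\rho=1+\sqrt2$ and $p_*=\log_\rho2\approx0.7864$.

> **Schedule 1.** Put $t_k=\rho^k/(5L)$. Let $S_0=(t_0)$ and $S_{k+1}=\big(S_k,\ (\sqrt2-1)t_k,\ S_k\big)$.

The schedule $S_k$ has length $2^{k+1}-1$ and duration $t_k$. Up to scaling and lower-order terms, it is the silver schedule of [1].

**Theorem 1.** Let $F$ be $(L,\frac14)$-near-potential and $A=\partial g$. Then, for every $x$ and $k\ge0$,

$$r(S_kx)\le5L\rho^{-k}\|x-x^\star\|.$$

In terms of the length $N$ of $S_k$, this is $O\big(L\|x-x^\star\|N^{-1/p_*}\big)$, where $1/p_*\approx1.2716$.

The proof is in Appendix B.1.

### 4.2 Bounded-Circulation Regime

For a general circulation constant there may be no useful function values. We compare instead with the constant-step iteration, using two facts.

First, that iteration smooths. If it starts near a point with small residual, its residual soon becomes almost as small. Second, one long step imitates many short steps, and the errors of successive imitations add in *squared* distance.

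A long step is safe only at a point that has been smoothed, and the smoothing must itself be done with long steps. To keep constants from compounding, we give each schedule an accuracy level $j$. The two ends of a schedule use a higher level, and its middle uses a lower level. Long steps are inserted at level zero.

Fix

$$C_0=1536\lceil\sigma\rceil,\quad C=41C_0,\quad\Lambda=64C,\quad n=\Lambda^4,\quad\epsilon_j=\Lambda^{-8-j},\quad p_\sigma=1-\Lambda^{-10}.$$

> **Schedule 2.** For integers $t\ge1$ and $j\ge0$, define $S(t,j)$, of duration $t$, as follows.
>
> 1. If $t\le\Lambda^{10}$, it consists of $t$ steps of size 1.
> 2. If $t>\Lambda^{10}$ and $j\ge1$, let $\tau=\lfloor3t/(4n)\rfloor$ and write $t-n\tau=t_1+t_2$. Run $S(t_1,j+1)$, then $n$ copies of $S(\tau,j-1)$, then $S(t_2,j+1)$.
> 3. If $t>\Lambda^{10}$ and $j=0$, let $\ell=\lfloor\epsilon_1t\rfloor$ and write $t-\ell=t_1+t_2$. Run $S(t_1,1)$, then one step of size $\ell$, then $S(t_2,1)$.
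>
> In both cases $t_1$ and $t_2$ are integers with $t_1\le t_2\le t_1+1$.

**Theorem 2.** Let $F$ be $1/L$-cocoercive with circulation constant $\sigma$. Let $A$ be maximal monotone and 3-cyclically monotone, for example $A=\partial g$. Let $S$ be $S(t,1)$ with every step divided by $L$. Then $S$ has length at most $2t^{p_\sigma}$, and for every $x$,

$$r(Sx)\le\frac{CL\|x-x^\star\|}{t}.$$

Hence $N$ steps suffice for a residual $O\big(\sigma L\|x-x^\star\|N^{-1/p_\sigma}\big)$.

The proof is in Appendices B.2 and B.3. The gain $1-p_\sigma$ is an absolute constant times $\lceil\sigma\rceil^{-10}$. We have not optimized it, and it is far too small to matter in practice. The theorem shows that the gain is positive for every $\sigma$.

### 4.3 Linear Convergence

If $T$ is $\mu$-strongly monotone, then $\mu\|x-x^\star\|\le r(x)$. The distance to $x^\star$ is therefore halved by Schedule 1 when $\rho^k\ge10L/\mu$, and by Schedule 2 when $t\ge2CL/\mu$. Repeating the schedule gives the following result.

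**Corollary 1.** Let $T$ be $\mu$-strongly monotone and $\kappa=L/\mu\ge1$. With a periodic stepsize sequence, iteration (5) reduces $\|x-x^\star\|$ by a factor $\varepsilon\le1/2$ in

- $O(\kappa^{p_*}\log(1/\varepsilon))$ steps under the assumptions of Theorem 1;
- $O((\sigma\kappa)^{p_\sigma}\log(1/\varepsilon))$ steps under the assumptions of Theorem 2.

**Remark 1.** Some restriction on the angle is necessary. On linear operators of angle $\theta$, no schedule has an exponent below $\pi/(2\pi-2\theta)$. Thus the best possible gain in Theorem 2 is $O(1/\sigma)$, and cocoercivity alone permits none. This classical bound is recalled in Appendix C.

## 5 Stationary Methods

Take $A=\mu I$, whose resolvent is multiplication by a scalar. Consider a method with constant coefficients that forms linear combinations, calls this resolvent, and evaluates $F$ once per iteration. If it stores $m$ vectors $s=(s_1,\dots,s_m)$, it has the form

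$$s_i^{k+1}=\sum_jW_{ij}s_j^k+b_i\,F\Big(\sum_jc_js_j^k\Big).\tag{6}$$

The real coefficients may depend on $\mu$, $L$ and the operator class. Call the method *consistent* if, for every constant operator $F$, it has a fixed point at which $F$ is queried at the solution. With $h=0$, $g=\frac\mu2\|\cdot\|^2$ and $F$ in place of $\nabla f$, the algorithms of [22] are consistent methods of this form with $m\le3$.

**Theorem 3.** Let $0<\theta\le\pi/2$ and $\kappa=L/\mu>1$. For every consistent method (6), there is a $1/L$-cocoercive operator $Fx=\lambda x$ on $\mathbb C\cong\mathbb R^2$, with $|\arg\lambda|\le\theta$, for which the iteration matrix has spectral radius at least

$$1-\frac2\kappa\Big(\frac{2\pi e}{\theta}\Big)^{4m}.$$

The proof is in Appendix C.

For $\theta<\pi/2$, these operators are $(L,\tan\theta)$-near-potential and have circulation constant $\max\{1,\tan\theta\}$. So for fixed $\delta>0$ or fixed $\sigma$, a method (6) with complexity $\kappa^{1-c}\log(1/\varepsilon)$ needs $m=\Omega(c\log\kappa)$. For large $\kappa$, the one-vector iteration (5) has a polynomially better worst-case complexity than every method (6) with a fixed $m$.

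## 6 Splitting with Three or More Operators

### 6.1 Smooth Regime

Consider (2). Let $A$ and $B$ be maximal monotone, with $A$ being $\mu$-strongly monotone and $B^{-1}$ being $\nu$-strongly monotone. For (1), this is the smooth regime of [22]. Put $\kappa=L/\mu\ge1$ and $\chi=\|K\|/\sqrt{\mu\nu}$. The primal–dual solution is the unique pair $(x^\star,y^\star)$ with $0\in Fx^\star+Ax^\star+K^*y^\star$ and $y^\star\in B(Kx^\star)$.

**Theorem 4.** Let $F$ be as in Theorem 1 and $p=p_*$, or as in Theorem 2 and $p=p_\sigma$. There is a deterministic method, storing an absolutely bounded number of vectors, that reduces $\mu\|x-x^\star\|^2+\nu\|y-y^\star\|^2$ by a factor $\varepsilon<1$. With $\mathcal L=\log(2\kappa)\log(2\kappa/\varepsilon)$, it uses

- $O(\kappa^{(1+p)/2}\mathcal L)$ evaluations of $F$;
- $O((\sqrt\kappa+\chi)\mathcal L)$ evaluations of $K$, $K^*$ and the resolvents of $A$ and $B^{-1}$.

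In the second case, the constant in the first bound depends on $\sigma$.

For near-potential $F$, the exponent $(1+p)/2$ is below $0.894$. The second count matches the iteration complexity of [22] up to logarithms. No cyclic monotonicity of $A$ or $B$ is needed.

One can also leave the Condat–Vũ method unchanged apart from its relaxation parameter. Let $A=\partial g$, $B=\partial h$ and $\gamma=1/(2L+2\|K\|^2/\nu)$. For $z=(x,y)$, define $\mathcal C(z)=(x^+,y^+)$ by

$$x^+=\operatorname{prox}_{\gamma g}\big(x-\gamma Fx-\gamma K^*y\big),\qquad y^+=\operatorname{prox}_{h^*/\nu}\big(y+K(2x^+-x)/\nu\big).$$

Put $\|z\|_P^2=\|x\|^2/\gamma-2\langle Kx,y\rangle+\nu\|y\|^2$.

**Corollary 2.** In this setting, let $F$ be as in Theorem 2. There is a periodic sequence $\omega_k>0$ such that $z^{k+1}=z^k+\omega_k(\mathcal C(z^k)-z^k)$ reduces $\|z-z^\star\|_P$ by a factor $\varepsilon\le1/2$ in $O_\sigma\big((\kappa+\chi^2)^{p_{2\sigma+1}}\log(1/\varepsilon)\big)$ iterations.

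When $\chi^2=O(\kappa)$, this improves polynomially on the usual factor $\kappa$, including for $F=\nabla f$.

### 6.2 Cyclic Projections

The limit cycles of projections onto three or more convex sets have no variational characterization [4], so methods for minimization do not apply to them directly. For subspaces, such products satisfy a sector condition [12]. The nonlinear counterpart of that condition is a bounded circulation.

**Corollary 3.** Let $\Pi=\operatorname{prox}_{g_s}\circ\dots\circ\operatorname{prox}_{g_1}$ have a fixed point $x^\star$. For every $N\ge2$ there are positive numbers $\omega_0,\dots,\omega_{N-1}$, depending only on $s$ and $N$, such that $x^{k+1}=x^k+\omega_k(\Pi x^k-x^k)$ satisfies

$$\|x^N-\Pi x^N\|=O\big(s\,\|x^0-x^\star\|\,N^{-1/p_s}\big).$$

This is faster than the rate $1/N$ that is optimal for general nonexpansive maps. The proofs for this section are in Appendix D.

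## 7 Conclusion and Future Work

Stationary momentum with fixed memory depends on the forward operator being a gradient. Acceleration by long steps does not. It keeps the silver exponent under relative perturbations up to $1/4$, and it keeps a positive gain at every angle below $\pi/2$.

We have not determined the best exponent as a function of the angle. We also do not know whether a fixed number of extra vectors with time-varying coefficients can improve on the one-vector exponent. Theorem 4 and Corollary 2 do not cover nonsmooth $h$.

## References

1. J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
2. Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
3. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
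4. J.-B. Baillon, P. Combettes, R. Cominetti. There is no variational characterization of the cycles in the method of periodic projections. *J. Funct. Anal.*, 2012.
5. J.-B. Baillon, G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.*, 1977.
6. J. Bok, J. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025.
7. H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.
8. H. Brezis, F. Browder. Nonlinear integral equations and systems of Hammerstein type. *Adv. Math.*, 1975.
9. L. Condat. A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *JOTA*, 2013.
10. L. Condat, A. Sadiev, P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.
11. M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 1971.
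12. B. Delyon, F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. SMF*, 1999.
13. B. Grimmer, K. Shu, A. Wang. Accelerated gradient descent via long steps. Preprint, 2023.
14. B. Grimmer, K. Shu, A. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
15. Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, 1975.
16. M. Kwaśnicki. Harmonic extension technique for non-symmetric operators with completely monotone kernels. arXiv:1907.11444.
17. J. Lee, E. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.
18. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
19. O. Nevanlinna. *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.
20. J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
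21. E. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 2020.
22. A. Sadiev, L. Condat, P. Richtárik. A unified primal–dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985.
23. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
24. B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.*, 2013.
25. B. Wang, S. Ma, J. Yang, D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. Preprint, 2024.
26. D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.*, 1953.
27. Z. Zhang, R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.

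# Appendix

## A Auxiliary Lemmas

**Lemma 1.** Let $u\in Tx$ and $\tilde u=(x-\Phi_\gamma x)/\gamma$. Then $\langle u-\tilde u,\tilde u\rangle\ge0$. In particular, $\|x-\Phi_\gamma x\|\le\gamma r(x)$.

*Proof.* Apply monotonicity to $u-Fx\in Ax$ and $\tilde u-Fx\in A(\Phi_\gamma x)$. ∎

**Lemma 2.** Let $F$ be 1-cocoercive, $\Phi=\Phi_1$ and $a_x=x-Fx-\Phi x\in A(\Phi x)$. Then

$$\langle Fx-Fy,x-y\rangle+\langle a_x-a_y,\Phi x-\Phi y\rangle\le\|x-y\|^2-\|\Phi x-\Phi y\|^2,\tag{7}$$

$$r(\Phi x)\le\|F(\Phi x)+a_x\|\le\|x-\Phi x\|\le r(x).\tag{8}$$

*Proof.* Cocoercivity gives $\|(I-F)x-(I-F)y\|^2\le\|x-y\|^2-\langle Fx-Fy,x-y\rangle$. Substituting $(I-F)x=\Phi x+a_x$ and expanding gives (7). For (8), use $F(\Phi x)+a_x=(I-F)x-(I-F)\Phi x$ and Lemma 1. ∎

### Proof of Proposition 1

Exchanging two of the three points changes the sign of $u\wedge x$, so a one-sided bound suffices.

*Part 1* follows from (3).

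*Part 2.* The second sum in (3) equals $\langle u_0-u_2,x_0-x_2\rangle-\langle u_0-u_1,x_1-x_2\rangle$, which is at least $(1-a)[u,x]$.

*Part 3.* Let $e=\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|x-y\|_Q^2$. Since $Q\preceq LI$, we have

$$\|Fx-Fy\|\le(1+\delta)\sqrt{Le},\qquad \langle Fx-Fy,x-y\rangle\ge(1-\delta)e.$$

This gives the cocoercivity. On triples, part 1 and Definition 1 give $|Fx\wedge x|\le(1+\delta)[\nabla f(x),x]$, which gives the circulation constant.

*Part 4.* We use harmonic extension; see [16] for the linear boundary operators that arise in this way. By mollification we may assume that $F$ is smooth. The hypothesis says that every Jacobian $J$ satisfies

$$\cos\theta\,|\langle Jv,w\rangle-\langle Jw,v\rangle|\le\sin\theta\,(\langle Jv,v\rangle+\langle Jw,w\rangle).$$

Let $\xi$ be a smooth vector function on the unit circle, and let $X$ be its harmonic extension. Take $v=\partial_1X$ and $w=\partial_2X$, and integrate over the disc. Green's and Stokes' formulas give

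$$\oint\langle F(\xi),M\xi\rangle\ge0,\qquad M\xi=\sin\theta\,\partial_nX+\cos\theta\,\xi'.$$

Here $M$ is the Fourier multiplier $m_k=|k|\sin\theta+ik\cos\theta$. The inequality extends to $\xi\in H^1$ by density.

Let $Z$ take the values $x_0,x_1,x_2$ on three consecutive equal arcs, and put $\xi=(I+M)^{-1}Z\in H^1$. Then $M\xi=Z-\xi$, so monotonicity gives

$$\oint\langle F(Z),M(I+M)^{-1}Z\rangle\ge\oint\langle F(\xi),M\xi\rangle\ge0 .$$

The left side is a bilinear form in $(u,x)$, with $u_i=Fx_i$. Its $3\times3$ matrix is real and circulant, with zero row sums.

Let $\omega=e^{2\pi i/3}$. The step function with values $1,\omega,\omega^2$ has Fourier coefficients supported on $k\equiv1\pmod3$, with modulus proportional to $1/|k|$. So the eigenvalue of the matrix at $(1,\omega,\omega^2)$ is a positive multiple of

$$c=\sum_{k\equiv1\ (3)}\frac1{k^2}\,\frac{m_k}{1+m_k}.$$

The corresponding eigenvalues for $[u,x]$ and $u\wedge x$ are $3$ and $i\sqrt3$. Hence $\operatorname{Re}c\,[u,x]+\sqrt3\operatorname{Im}c\;u\wedge x\ge0$.

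We have $0\le\operatorname{Re}c\le\sum_{k\equiv1}k^{-2}<3/2$. Ordering the terms as $k=1,-2,4,-5,\dots$ gives an alternating series with decreasing moduli:

$$\frac{\operatorname{Im}c}{\cos\theta}=\sum_{k\equiv1\ (3)}\frac1{k(1+2|k|\sin\theta+k^2)}\ge\frac14-\frac1{10}.$$

Therefore $\operatorname{Re}c/(\sqrt3\operatorname{Im}c)\le6/\cos\theta$. ∎

## B Additional Proofs of Section 4

### B.1 Proof of Theorem 1

For $x,y\in\operatorname{dom}g$, define

$$\Psi(x,y)=(f+g)(x)-(f+g)(y)+\langle Hy,x-y\rangle .$$

Call a schedule $S$ of duration $t$ *admissible* if, for all $x$ and all $y\in\operatorname{dom}g$,

$$\|Sx-y\|^2+2t\,\Psi(Sx,y)+t^2r(Sx)^2\le\|x-y\|^2.\tag{9}$$

Since $-Hx^\star\in\partial(f+g)(x^\star)$, we have $\Psi(\cdot,x^\star)\ge0$. Theorem 1 therefore follows from the next lemma.

**Lemma 3.** The schedule $(1/(5L))$ is admissible. If $S$ is admissible with duration $t$, then so is $(S,(\sqrt2-1)t,S)$.

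*Proof.* Write $\delta=1/4$. In each part we multiply $f,g,H,Q$ by a constant so that $t=1$.

**One step.** Here $L=1/5$. Let $x^+=\Phi_1x$ and $a^+=x-x^+-Fx\in\partial g(x^+)$. Write $D_f(v,w)=f(v)-f(w)-\langle\nabla f(w),v-w\rangle$ and $\Delta=x^+-x$. Convexity of $g$ gives

$$
\begin{aligned}
\|x-y\|^2-\|x^+-y\|^2&=\|\Delta\|^2+2\langle Fx+a^+,x^+-y\rangle\\
&\ge\|\Delta\|^2+2\Psi(x^+,y)-2D_f(x^+,x)+2D_f(y,x)+2\langle Hx-Hy,x^+-y\rangle .
\end{aligned}
$$

Put $X=\|x-y\|_Q$ and $Z^2=2D_f(x,x^+)\ge\|\Delta\|_Q^2$. Then $\|Fx^+-Fx\|\le(1+\delta)\sqrt L\,Z$. Since $Fx^+-Fx-\Delta\in Tx^+$,

$$r(x^+)^2\le\|\Delta\|^2-2D_f(x^+,x)-\big(1-2\delta-(1+\delta)^2L\big)Z^2 .$$

The right side of (9) thus exceeds its left side by at least

$$\tfrac3{16}Z^2+X^2-2\delta X(X+Z)=\tfrac3{16}Z^2+\tfrac12X^2-\tfrac12XZ\ge0 .$$

**Joining.** Let $\gamma=\sqrt2-1$, so that $\rho=2+\gamma$, $\rho\gamma=1$ and $\rho^2-1=2\rho$. Put

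$$v=Sx,\qquad v^+=\Phi_\gamma v,\qquad w=Sv^+,\qquad d=v^+-w.$$

Let $u=Fv+a$ be the element of least norm in $Tv$. Let $\tilde u=(v-v^+)/\gamma=Fv+a^+$, where $a^+\in\partial g(v^+)$. Put $X=\|v-y\|_Q$ and $Y=\|w-v\|_Q$.

We have $\langle a^+,v^+-y\rangle\ge g(v^+)-g(y)\ge g(v)-g(y)-\gamma\langle a,\tilde u\rangle$. Definition 1 gives

$$\langle Fv,v-y\rangle\ge f(v)-f(y)+\langle Hy,v-y\rangle+(\tfrac12-\delta)X^2.$$

So the middle step satisfies

$$\|v-y\|^2-\|v^+-y\|^2\ge2\gamma\Psi(v,y)+\gamma(1-2\delta)X^2+\gamma^2\|\tilde u\|^2-2\gamma^2\langle u,\tilde u\rangle.\tag{10}$$

Similarly, $g(w)-g(v)\ge-\langle a^+,d\rangle-\gamma\langle a,\tilde u\rangle$, and hence

$$\Psi(w,v)\ge-\langle\tilde u,d\rangle-\gamma\langle u,\tilde u\rangle+\tfrac12Y^2.\tag{11}$$

Apply (9) to the second copy of $S$, once with $y=w$ and once with $y=v$. Adding the two inequalities gives

$$r(w)^2\le-\gamma\langle\tilde u,d\rangle-\Psi(w,v).\tag{12}$$

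The absence of a potential enters through

$$\Psi(v,y)+\Psi(w,v)-\Psi(w,y)=\langle Hv-Hy,w-v\rangle\ge-\delta XY.\tag{13}$$

Let $\mathcal E=\|x-y\|^2-\|w-y\|^2-2\rho\Psi(w,y)-\rho^2r(w)^2$. We must show that $\mathcal E\ge0$. Add (9) for the two copies of $S$ to (10), and use (13):

$$
\begin{aligned}
\mathcal E\ge{}&\|u\|^2+\gamma^2\|\tilde u\|^2-2\gamma^2\langle u,\tilde u\rangle-2(1+\gamma)\Psi(w,v)-2\rho\,r(w)^2\\
&+\gamma(1-2\delta)X^2-2\sqrt2\,\delta XY .
\end{aligned}
$$

After inserting (12), the coefficient of $\Psi(w,v)$ is $2$ and that of $\langle\tilde u,d\rangle$ is $2$. Now insert (11) and use $2\gamma^2+2\gamma=1+\gamma^2$:

$$\mathcal E\ge\|u-\tilde u\|^2+(1-\gamma^2)\langle u-\tilde u,\tilde u\rangle+\gamma(1-2\delta)X^2-2\sqrt2\,\delta XY+Y^2 .$$

The inner product is nonnegative by Lemma 1. The quadratic form in $(X,Y)$ is nonnegative because $2\delta^2\le\gamma(1-2\delta)$. ∎

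### B.2 Smoothing and Descent Lemmas

For the rest of Appendix B, assume the hypotheses of Theorem 2. Dividing $T$ by $L$, we take $L=1$ and write $\Phi=\Phi_1$. The operator $T$ has circulation constant $\sigma$. By Lemma 2, $\Phi$ is nonexpansive and does not increase $r$.

**Lemma 4 (Smoothing).** For all $x,y$, integers $t\ge1$ and $\eta\in(0,1]$,

$$r(\Phi^tx)\le(1+\eta)\,r(y)+\frac{C_0\|x-y\|}{\eta^2t}.$$

*Proof.* Assume $r(y)<\infty$. Put $D=\|x-y\|$, $w_j=\Phi^jx$ and $s_j=\|w_j-w_{j+1}\|$. The sequence $s_j$ is nonincreasing. Comparing with the orbit of $y$ gives

$$\|w_j-w_{j+k}\|\le k\,r(y)+2D.\tag{14}$$

For $j\ge1$, let $u_j=Fw_j+a_{w_{j-1}}\in Tw_j$. Lemmas 1 and 2 give $\|u_j\|\le s_{j-1}$ and $\langle u_j,w_j-w_{j+1}\rangle\ge s_j^2$. Define

$$E_{i,j}=\langle u_i-u_j,w_i-w_j\rangle,\qquad I_{i,j}=\tfrac12\langle u_i+u_j,w_i-w_j\rangle .$$

Fix integers $a\ge0$ and $b\ge1$. Summing (7) over the pairs $(w_j,w_{j+k})$ with $j\ge a$ gives

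$$\sum_{j>a}E_{j,j+k}\le\|w_a-w_{a+k}\|^2\le k^2s_a^2.\tag{15}$$

Put $W_k=\frac1k\sum_{j=a+1}^{a+b}I_{j,j+k}$. By (3) and Definition 2,

$$I_{j,j+k}+I_{j+k,j+2k}-I_{j,j+2k}\le\tfrac\sigma2\big(E_{j,j+k}+E_{j+k,j+2k}+E_{j,j+2k}\big).$$

Sum this over $a<j\le a+b$. By (15), the right side sums to at most $3\sigma k^2s_a^2$. The sums of the first two terms on the left differ by at most $2k$ terms, each of modulus at most $ks_a^2$. Therefore

$$W_k-W_{2k}\le\tfrac52\sigma k\,s_a^2.\tag{16}$$

Let $q^2=\frac1b\sum_{j=a}^{a+b-1}s_j^2$. Since $I_{j,j+1}\ge s_j^2-\frac12E_{j,j+1}$, we have $W_1\ge bq^2-\frac32s_a^2$. By (14), $W_k\le bq\,(r(y)+2D/k)$. When $k$ is a power of two, summing (16) over the smaller powers gives

$$q^2\le q\Big(r(y)+\frac{2D}k\Big)+\frac{3\sigma k}b\,s_a^2 .$$

Consequently,

$$s_{a+b-1}\le q\le r(y)+\frac{2D}k+s_a\sqrt{\frac{3\sigma k}{b}}.\tag{17}$$

Put $\beta=\eta/4$ and $v_t=s_{t-1}\ge r(w_t)$. We claim that

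$$v_{2t}\le r(y)+\frac{12\sigma D}{\beta^2t}+\beta v_t .$$

If $\beta^2t\ge3\sigma$, use (17) with $a=t-1$, $b=t+1$ and a power of two $k\in\big(\frac{\beta^2t}{6\sigma},\frac{\beta^2t}{3\sigma}\big]$. Otherwise, use (14) with $k=1$.

Starting from $v_1\le r(y)+2D$, induction over powers of two gives

$$v_t\le\frac{r(y)}{1-\beta}+\frac{48\sigma D}{\beta^2t}.$$

For general $t$, monotonicity of $v_t$ gives the same bound with 96 in place of 48. ∎

**Lemma 5 (One long step).** For all $x,w$ and integers $\ell\ge1$,

$$\|\Phi_\ell x-\Phi^\ell w\|^2\le\|x-w\|^2+9\ell^2\max\{r(x),r(w)\}^2 .$$

*Proof.* Let $M$ be the maximum, assumed finite. Let $u=Fx+a\in Tx$ satisfy $\|u\|\le M$. Put $x^+=\Phi_\ell x$ and $\tilde u=(x-x^+)/\ell=Fx+a^+$.

Put $w_j=\Phi^jw$ and $v_j=w_j-w_{j+1}=Fw_j+a_j$, where $a_j\in Aw_{j+1}$. Both $\tilde u$ and $v_j$ have norm at most $M$.

Cyclic monotonicity of $A$ on the triple $x^+,w_{j+1},x$ gives

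$$\langle a^+-a_j,x^+-w_{j+1}\rangle\ge-\ell\langle a-a_j,\tilde u\rangle .$$

Since $x^+-w_{j+1}=(x-w_j)+v_j-\ell\tilde u$, cocoercivity gives

$$\langle Fx-Fw_j,x^+-w_{j+1}\rangle\ge-\tfrac14\|v_j\|^2-\ell\langle Fx-Fw_j,\tilde u\rangle .$$

Adding the two, we get $\langle\tilde u-v_j,x^+-w_{j+1}\rangle\ge-(2\ell+\frac14)M^2$. For $j<\ell$, replacing $w_{j+1}$ by $w_\ell$ costs at most $2\ell M^2$. Summing over $0\le j<\ell$ gives

$$\big\langle(x-w)-(x^+-w_\ell),\ x^+-w_\ell\big\rangle\ge-\tfrac{17}4\ell^2M^2 .$$

Twice the left side is at most $\|x-w\|^2-\|x^+-w_\ell\|^2$. ∎

### B.3 Proof of Theorem 2

Define

$$U_t(x)=\inf_y\Big\{r(y)+\frac{\|x-y\|}t\Big\}<\infty .$$

As functions of $t$, $U_t(x)$ is nonincreasing and $tU_t(x)$ is nondecreasing.

**Lemma 6.** The schedule $S=S(t,j)$ satisfies

$$\|Sx-\Phi^tw\|^2\le\|x-w\|^2+\epsilon_j^2t^2\big(U_t(x)^2+r(w)^2\big)\qquad\text{for all }x,w.\tag{18}$$

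If $j\ge1$, it also satisfies

$$r(Sx)\le(1+\eta)\,r(y)+\frac{C\|x-y\|}{\eta^2t}\qquad\text{for all }x,y\text{ and }\eta\in[\epsilon_j^{1/4},1].\tag{19}$$

*Proof.* We use induction on $t$, for all $j$ at once. If $t\le\Lambda^{10}$, then $S=\Phi^t$, and the claims follow from Lemmas 2 and 4. For larger $t$, the definitions give

$$t_1,t_2\ge\frac t9,\qquad \frac{2t}3\le n\tau\le t,\qquad \tau\le t_2,\qquad \frac{\epsilon_1t}2\le\ell\le\epsilon_1t\le t_2,$$

where $\tau$ occurs when $j\ge1$ and $\ell$ occurs when $j=0$.

Put $U=U_t(x)$ and $M=9CU$. Let $x_0=S(t_1,j+1)x$. Property (19) with $\eta=1$ gives

$$r(x_0)\le CU_{t_1}(x)\le M.$$

**Property (18) for $j=0$.** Lemma 1 gives $U_{t_2}(\Phi_\ell x_0)\le2M$. Apply (18) to the two end pieces and Lemma 5 to the long step, always comparing with the orbit of $w$. The squared distance increases by at most

$$10\,(18C)^2\epsilon_1^2t^2\big(U^2+r(w)^2\big).$$

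Since $10(18C)^2\le\Lambda^2$, this proves (18).

**Property (18) for $j\ge1$.** Let $x_i$ be the point reached after $i$ middle pieces, and let $w_i=\Phi^{i\tau}x_0$. Then $r(w_i)\le M$. We claim that

$$\|x_i-w_i\|^2\le5i\,\epsilon_{j-1}^2\tau^2M^2\qquad(0\le i\le n).\tag{20}$$

Since $5n\epsilon_0^2\le1$, the bound (20) at $i$ implies $U_\tau(x_i)\le2M$. Property (18) for the next piece then gives (20) at $i+1$. This proves the claim, and it also gives $U_{t_2}(x_n)\le2M$.

Thus each piece, of duration $t'$ say, starts at a point where $U_{t'}\le18CU$. Apply (18) to each piece, comparing with the orbit of $w$. The squared distance increases by at most

$$(18C)^2\Big(\frac1{\Lambda^2}+\frac{\Lambda^2}n\Big)\epsilon_j^2t^2\big(U^2+r(w)^2\big).$$

The leading factor equals $2(18/64)^2<1$, which proves (18).

**Property (19).** Fix $y$ with $r(y)<\infty$, and put $V=r(y)+\|x-y\|/t\ge U$. Property (18) for the first piece, and (20) at $i=n$, give

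$$\|x_0-\Phi^{t_1}y\|\le\|x-y\|+\epsilon_jtV,\qquad \|x_n-w_n\|\le\frac{9\sqrt5\,C}{\Lambda}\,\epsilon_jtU\le\epsilon_jtV .$$

Apply Lemma 4 with $\eta/4$, duration $n\tau\ge t/2$ and reference point $\Phi^{t_1}y$:

$$r(w_n)\le\Big(1+\frac\eta4\Big)r(y)+\frac{32C_0}{\eta^2}\Big(\frac{\|x-y\|}t+\epsilon_jV\Big).$$

Since $\Lambda\ge256$, we have $\eta/4\ge\epsilon_{j+1}^{1/4}$. So (19) applies to the last piece with $\eta/4$ and reference point $w_n$:

$$r(Sx)\le\Big(1+\frac\eta4\Big)r(w_n)+\frac{144C\epsilon_jV}{\eta^2}.$$

Combining the last two bounds,

$$r(Sx)\le\Big(1+\frac{3\eta}4\Big)r(y)+\frac{40C_0\|x-y\|}{\eta^2t}+\frac{145C\epsilon_jV}{\eta^2}.$$

Finally, $\epsilon_j\le\epsilon_0^{1/4}\eta^3=\Lambda^{-2}\eta^3$, so the last term is at most $\eta V/4$. Since $C=41C_0$, property (19) follows. ∎

Taking $j=1$, $y=x^\star$ and $\eta=1$ in (19) gives the residual bound of Theorem 2.

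**Length of the schedule.** Write $p=p_\sigma$, $\epsilon=\epsilon_1=\Lambda^{-9}$, $\lambda=1+\epsilon/4$ and $c=\Lambda^{10(1-p)}$. Because $\Lambda\ge32\log(2\Lambda^4)$, we have

$$(2n)^{1-p}\le1+\frac\epsilon{16},\qquad c\lambda\le2.$$

We show by induction on $t$ that the length $N(t,j)$ of $S(t,j)$ is at most $c\lambda^jt^p$. This is clear for $t\le\Lambda^{10}$.

For larger $t$, every recursive piece has duration $t'\ge t/(2n)$. Hence $(t'/t)^p\le(1+\epsilon/16)\,t'/t$.

If $j\ge1$, the middle pieces take at least two thirds of the duration, so

$$\frac{N(t,j)}{c\lambda^jt^p}\le\Big(1+\frac\epsilon{16}\Big)\Big(\frac\lambda3+\frac2{3\lambda}\Big)\le\Big(1+\frac\epsilon{16}\Big)\Big(1-\frac\epsilon{16}\Big)\le1 .$$

If $j=0$, the long step covers at least a fraction $\epsilon/2$ of the duration, and $ct^p\ge\Lambda^{10}$. So

$$\frac{N(t,0)}{ct^p}\le\Big(1+\frac\epsilon{16}\Big)\lambda\Big(1-\frac\epsilon2\Big)+\Lambda^{-10}\le1-\frac{3\epsilon}{16}+\frac\epsilon\Lambda\le1 .$$

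Thus $N(t,1)\le2t^p$. For a prescribed length $N\ge2$, take $t=\lfloor(N/2)^{1/p}\rfloor$ and append unit steps, which do not increase $r$. ∎

## C Additional Proofs of Section 5

### Proof of Theorem 3

Consider the lens

$$\Omega=\Big\{\frac{\mu+wL}{1+w}:\ w=0\text{ or }|\arg w|\le\theta\Big\}\cup\{L\}.$$

For $\alpha\in\Omega$, let $F$ be multiplication by $\alpha-\mu$. Since $1/(\alpha-\mu)=(1+1/w)/(L-\mu)$, this operator has angle at most $\theta$ and is $1/L$-cocoercive.

The iteration matrix has characteristic polynomial

$$P_\alpha(\zeta)=\det\big(\zeta I-W-(\alpha-\mu)bc^\top\big).$$

It is monic of degree $m$ in $\zeta$, and affine in $\alpha$.

Apply consistency to $F\equiv-\mu x^\star$ with $x^\star\ne0$. It gives a nonzero fixed vector of $W-\mu bc^\top$. Hence $P_0(1)=0$, and $P_\alpha(1)$ is proportional to $\alpha$.

Suppose that every $P_\alpha$ with $\alpha\in\Omega$ has all its roots in $|\zeta|\le R$, where $0<R<1$. It suffices to bound $1-R$. Put

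$$s=\frac{\zeta-R}{\zeta+R},\qquad \psi(s)=\frac{P_\mu(\zeta)}{P_L(\zeta)},\qquad s_0=\frac{1-R}{1+R}.$$

The function $\psi$ is real rational of degree at most $m$, with $\psi(1)=1$ and $\psi(s_0)=1/\kappa$.

The polynomials $P_L$ and $P_\mu+wP_L$ do not vanish for $|\zeta|>R$. So on $\operatorname{Re}s>0$, the function $\psi$ has no zero or pole and satisfies $|\arg\psi|<\pi-\theta$.

We bound $\phi(s)=s\psi'(s)/\psi(s)$ on the positive axis. The Schwarz–Pick lemma, applied to $\sqrt\psi$, gives $\phi(x)\le2$ for $x>0$.

Let $z_j$ be the finite zeros and poles of $\psi$, counted with multiplicity. There are at most $2m$ of them, and $\phi(s)=\sum_j\pm s/(s-z_j)$. Put

$$e_j(x)=\min\Big\{\frac x{|z_j|},\frac{|z_j|}x\Big\},\qquad E(x)=\sum_je_j(x),\qquad \beta=\frac\theta{2\pi}\le\frac14 .$$

Suppose that $E(x)\le\beta$. On $|s|=x$, each fraction $s/(s-z_j)$ is within $2e_j(x)$ of $1$ if $|z_j|<x$, and within $2e_j(x)$ of $0$ otherwise. So $|\phi(s)-k|\le2E(x)$ on that circle, for some integer $k$.

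Along the right half of the circle, $\arg\psi$ increases by at least $\pi(k-2\beta)$. It can increase by at most $2\pi-2\theta$. Hence $k\le2-\theta/\pi$, which forces $k\le1$. Thus $\phi(x)\le1+2E(x)$.

Together with $\phi\le2$, this gives, for every $x>0$,

$$\phi(x)\le1+\sum_j\min\{1,e_j(x)/\beta\}.$$

Each summand has integral at most $2\log(e/\beta)$ with respect to $dx/x$. Integrating from $s_0$ to $1$ yields

$$\log\kappa\le\log(1/s_0)+4m\log(2\pi e/\theta).$$

Since $1-R\le2s_0$, the theorem follows. ∎

### Proof of Remark 1

Take $A=0$ and $Fx=\alpha x$ with $\alpha\in\Omega$. This operator is $\mu$-strongly monotone and $1/L$-cocoercive, with angle at most $\theta$. A schedule of length $N$ multiplies the error by $P(\alpha)=\prod_k(1-\gamma_k\alpha)$.

Put $a=\pi/(2\pi-2\theta)$ and $v(\alpha)=\big((\mu-\alpha)/(L-\alpha)\big)^a$. Then $\Xi=(1+v)/(1-v)$ maps the exterior of $\Omega$ conformally onto the exterior of the unit disc, and it fixes $\infty$. The maximum principle for $P/\Xi^N$, evaluated at $\alpha=0$, gives

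$$\max_\Omega|P|\ge\Big(\frac{\kappa^a-1}{\kappa^a+1}\Big)^N .$$

For $\sigma=\tan\theta\ge1$, we have $1-a=O(1/\sigma)$. ∎

## D Additional Proofs of Section 6

### D.1 Proof of Theorem 4

Give $z=(x,y)$ the squared norm $\|x\|^2+\frac\nu\mu\|y\|^2$. The solution $z^\star$ is the zero of $\mathcal F+\mathcal M$, where

$$\mathcal Fz=(Fx,0),\qquad \mathcal Mz=\Big(Ax+K^*y,\ \tfrac\mu\nu(B^{-1}y-Kx)\Big).$$

The operator $\mathcal M$ is $\mu$-strongly monotone. Its coupling part is skew, with norm $\mu\chi$. By Proposition 1, we may assume that $\mathcal F$ is $1/L$-cocoercive after multiplying $L$ by at most 3.

**Outer iteration.** We use Douglas–Rachford splitting with $\gamma=1/\sqrt{\mu L}$:

$$z=J_{\gamma\mathcal F}w,\qquad z'=J_{\gamma\mathcal M}(2z-w),\qquad w^+=w+z'-z.$$

Its fixed point is $w^\star=z^\star+\gamma\mathcal Fz^\star$. Put $b=\gamma(\mathcal Fz-\mathcal Fz^\star)$. Expanding the squares, and using cocoercivity and strong monotonicity, gives

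$$\|w-w^\star\|^2-\|w^+-w^\star\|^2\ge\|z-z'\|^2+\frac2{\sqrt\kappa}\big(\|z'-z^\star\|^2+\|b\|^2\big)\ge\frac{\|w-w^\star\|^2}{3\sqrt\kappa}.$$

The last step uses $w-w^\star=(z-z')+(z'-z^\star)+b$. So an exact step multiplies the distance to $w^\star$ by at most $1-2\vartheta$, where $\vartheta=1/(12\sqrt\kappa)$.

**Inexact resolvents.** Start with $w^0=z^0+\gamma\mathcal Fz^0$. At iteration $k$, approximate both resolvents starting from $z^k$, reducing the distance to the exact value by a factor $\beta=\vartheta/13$. Let $z^{k+1}$ be the second approximation.

Put $R_k=(1-\vartheta)^k(1+\sqrt\kappa)\|z^0-z^\star\|$. We claim that $\|w^k-w^\star\|\le R_k$ and $\|z^k-z^\star\|\le2R_k$.

Assume this at $k$. By nonexpansiveness, the two approximation errors are at most $3\beta R_k$ and $4\beta R_k$. They change $w^{k+1}$ by at most $13\beta R_k=\vartheta R_k$. They also give $\|z^{k+1}-z^\star\|\le(1+10\beta)R_k\le2R_{k+1}$. This proves the claim, so $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ outer iterations suffice.

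**Cost.** The first resolvent requires solving $0=Fx+(x-w_x)/\gamma$. This is problem (4) with a quadratic $g$ and condition number $O(\sqrt\kappa)$. By Corollary 1, it costs $O(\kappa^{p/2}\log(2\kappa))$ evaluations of $F$.

The second resolvent is the zero of a 1-strongly monotone separable operator plus a skew operator of norm $\ell=\chi/\sqrt\kappa$. Apply Tseng's method [23] with stepsize $s=1/(2+2\ell)$. If $\bar v$ is its intermediate point and $v^\star$ is the zero, one step satisfies

$$\|v^+-v^\star\|^2\le\|v-v^\star\|^2-(1-s^2\ell^2)\|v-\bar v\|^2-2s\|\bar v-v^\star\|^2\le\Big(1-\frac s2\Big)\|v-v^\star\|^2 .$$

So it takes $O((1+\ell)\log(2\kappa))$ steps. Multiplying by the number of outer iterations gives both bounds. Each of the three loops stores a bounded number of vectors. ∎

### D.2 Proof of Corollary 2

Let $G=z-\mathcal C(z)=(d,e)$ and $z^+=\mathcal C(z)$. Let $P$ be the matrix of $\|\cdot\|_P^2$. There are $a\in\partial g(x^+)$ and $b\in\partial h^*(y^+)$ such that

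$$PG=(Fx+a+K^*y^+,\ q),\qquad q=b-Kx^+=\nu e-Kd .$$

Completing the square gives $\|G\|_P^2\ge2L\|d\|^2+\|q\|^2/\nu$. The same bound holds for differences.

Evaluate these quantities at three points $z$. Since $z=z^++G$,

$$[PG,z]=[PG,G]+[Fx,x]-[Fx,d]+[a,x^+]+[b,y^+],$$

$$PG\wedge z=Fx\wedge x-Fx\wedge d+a\wedge x^+-b\wedge y^++2\,q\wedge y^+ .$$

The second identity uses $PG\wedge G=0$ and $Kx^+=b-q$.

By cocoercivity, both $|[Fx,d]|$ and $|Fx\wedge d|$ are at most $\frac12([Fx,x]+[PG,G])$. By strong convexity of $h^*$, we have $2|q\wedge y^+|\le[PG,G]+[b,y^+]$. Therefore

$$[PG,z]\ge\tfrac12[PG,G]+\tfrac12[Fx,x]+[a,x^+]+[b,y^+],\qquad |PG\wedge z|\le(2\sigma+1)[PG,z].$$

So, in the $P$-metric, $G$ has circulation constant $2\sigma+1$.

Let two of the three points coincide, and use $\|z\|_P^2\le2(\|x\|^2/\gamma+\nu\|y\|^2)$. The first inequality then shows that $G$ is $\frac12$-cocoercive and $\frac{\gamma\mu}4$-strongly monotone in this metric. Its condition number is $8/(\gamma\mu)=16(\kappa+\chi^2)$. Apply Corollary 1 to $G$, with backward operator zero. ∎

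### D.3 Proof of Corollary 3

Put $v_0=x$, $v_i=\operatorname{prox}_{g_i}(v_{i-1})$ and $u_i=v_{i-1}-v_i\in\partial g_i(v_i)$. Then $G=x-\Pi x=\sum_iu_i$, and $x=v_i+\sum_{j\le i}u_j$ for every $i$. Evaluating at three points $x$ gives

$$[G,x]=\sum_i[u_i,v_i]+\frac12\sum_i[u_i,u_i]+\frac12[G,G],\qquad G\wedge x=\sum_iu_i\wedge v_i+\sum_{j<i}u_i\wedge u_j .$$

We have $|u_i\wedge v_i|\le[u_i,v_i]$. The last sum has modulus at most $\frac{s-1}2\sum_i[u_i,u_i]$. So $G$ is $\frac12$-cocoercive and has circulation constant $s$. Apply Theorem 2 to $G$, with backward operator zero. ∎
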